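\documentclass[11pt,a4paper]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\la}{\lambda}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\orb}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
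\newtheorem{deff}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\begin{document}

\begin{frontmatter}
\title{Twisted rank factorizations of polynomial matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $d\geq 1$ and $0<r<\min\{m,n\}$. The complex $m\times n$ polynomial matrices of degree at most $d$ and normal rank at most $r$ are known to form the union of the closures of $rd+1$ sets of products $L(\la)R(\la)$, and in general the closures cannot be omitted. We replace these sets by $rd+1$ sets of {\it twisted} products that need no closure. Each of them is the image of an explicit polynomial map of degree at most four, with at most $(d-1)r^2/4$ additional parameters. Over every field, the union of the images is exactly the set of matrices of degree at most $d$ and rank at most $r$. Over $\RR$ and $\CC$, we prove that the images are the closures of the known sets, that fewer polynomial maps do not suffice, that the parameters of a matrix can be chosen bounded in terms of $d$, $r$ and its norm, and that the maps are open wherever their value has rank $r$ and no finite or infinite eigenvalues. Over these two fields we also determine the closure of the set of products for every distribution of the degrees. It follows that the complex matrices with generic minimal rank factorizations form a relatively open set, which answers a question of Dmytryshyn, Dopico and Van Dooren. In characteristic different from two, we parametrize all skew-symmetric polynomial matrices of bounded rank and degree by a single map of degree at most three.
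\end{abstract}

\begin{keyword}
polynomial matrix \sep factorization \sep parametrization \sep minimal bases \sep normal rank \sep majorization

\medskip\textit{AMS subject classifications}: 15A18, 15A22, 15A23, 15A54
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec.intro}

The real or complex $m\times n$ matrices of rank at most $r$ are the products $A=LR$ of an $m\times r$ matrix and an $r\times n$ matrix. Three properties make this parametrization convenient. It reaches every matrix of the set. The factors can be taken of norm comparable to $\|A\|^{1/2}$, by the singular value decomposition. Finally, if $A$ has rank $r$, every nearby matrix of the set is a product of nearby factors. Thanks to these properties, a minimization problem with a rank constraint can be turned into an unconstrained one without losing minimizers, and without creating new local minima of rank $r$; see \cite{LKB} for a general discussion.

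The goal of this paper is to obtain parametrizations with the same three properties for the set $\FF[\la]^{m\times n}_{d,r}$ of $m\times n$ polynomial matrices of degree at most $d$ and normal rank at most $r$, where $d\geq1$ and $0<r<\min\{m,n\}$. The difficulty lies in the degrees. Every element of this set is a product $L(\la)R(\la)$ in which the $i$th row of $R(\la)$ has degree at most $\sigma_i$ and the $i$th column of $L(\la)$ has degree at most $d-\sigma_i$, for some integers $0\leq\sigma_i\leq d$. However, there are $\binom{d+r}{r}$ lists $(\sigma_1,\ldots,\sigma_r)$ up to ordering, and all of them are needed.

For complex matrix pencils, that is, for $d=1$, there are only $r+1$ lists. The resulting description of $\CC[\la]^{m\times n}_{1,r}$ was given in \cite{DD16}, and De Ter\'an, Dopico and Landsberg \cite{DDL} proved that its $r+1$ pieces are the irreducible components of this set. For arbitrary $d$, Dmytryshyn and Dopico \cite{DD17} showed that $\CC[\la]^{m\times n}_{d,r}$ is the union of the closures of $rd+1$ orbits $\orb(K_a)$ with generic eigenstructures. The work closest to ours is that of Dmytryshyn, Dopico and Van Dooren \cite{DDVD}. Its main results state that
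\begin{equation}\label{eq.known}
\CC[\la]^{m\times n}_{d,r}=\bigcup_{0\leq a\leq rd}\overline{\cC_a},\qquad \overline{\cC_a}=\overline{\orb(K_a)},
\end{equation}
where $\cC_a$ is the set of products for which the $\sigma_i$ add up to $a$ and differ by at most one. In contrast with pencils, the closures cannot be removed from \eqref{eq.known} \cite[Example 4.15]{DDVD}. The recent low rank approximation method of Das, Dmytryshyn, Dopico and Gulliksson \cite{DDDG} is based on \eqref{eq.known}, and the skew-symmetric analogue proved in \cite{DDH} also involves a closure. The points added by the closures matter: near them the factors are unbounded, and for some values of $a$ they fill a dense subset of a hypersurface of $\overline{\cC_a}$ (Corollary \ref{cor.missed}).

We show that the closures disappear, while the number of pieces stays equal to $rd+1$, if the two factors are allowed to share a few parameters. We start from factors $Y(\la)$ and $X(\la)$ with the {\it most unbalanced} degree list of sum $a$, and we form
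\begin{equation}\label{eq.intro}
\big[\,Y(\la)\,(I+\Xi(\la))^{-1}\big]_+\;\big[\,(I+\Xi(\la))\,X(\la)\big]_+ .
\end{equation}
Here $\Xi(\la)$ is a strictly lower triangular polynomial matrix in $1/\la$, with at most $(d-1)r^2/4$ free coefficients, and $[\,\cdot\,]_+$ denotes the polynomial part. Let $\cT_a$ be the set of these {\it twisted} products. We prove that $\FF[\la]^{m\times n}_{d,r}=\cT_0\cup\cdots\cup\cT_{rd}$ over every field $\FF$ (Theorem \ref{thm.main}). Over $\RR$ and $\CC$ we prove that $\cT_a=\overline{\cC_a}$, and that no description by fewer polynomial maps exists (Theorem \ref{thm.components}). These statements imply \eqref{eq.known}'s decomposition, and they extend the results of \cite{DD16,DDL} to all degrees. The other two properties of constant matrices also carry over to real and complex twisted products. The parameters can be chosen bounded, with a constant that is independent of $m$ and $n$ but is not explicit, and the parametrization is open at the matrices of rank $r$ without eigenvalues (Theorem \ref{thm.parameters}).

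Along the way we compute, over $\RR$ and $\CC$, the closure of the set of products for every degree list (Theorem \ref{thm.closure}). One of the two inclusions comes from \cite[Theorem 4.5]{DDVD}, and we add the reverse one. This lets us answer the question raised in \cite[Section 5]{DDVD} of whether some of the dense sets of factorized complex matrices are open (Theorem \ref{thm.open}). A short argument of the same kind removes the closure from the skew-symmetric result of \cite{DDH}, over any field of characteristic different from two (Theorem \ref{thm.skew}).

Several ideas in the proofs are classical. Multiplication followed by truncation is a basic operation in the theory of polynomial models \cite{FW}, and Lemma \ref{lem.adapted} is a case of Rosenbrock's pole assignment theorem \cite{Ros}. Our compactness argument takes place in a Grassmannian of subrepresentations of a quiver representation \cite{Sch}. The appearance of majorization reflects the semicontinuity of the splitting type of vector bundles on the projective line \cite{Sha}, and the matrices $I+\Xi(\la)$ are the usual transition matrices for deformations of such bundles. Lemma \ref{lem.lift} is a versality argument in the style of \cite{Arn,EEK}. We prove all the versions that we need by linear algebra. We also note that, over $\CC$, the bare existence of some polynomial map from a vector space onto $\overline{\cC_a}$ follows from a general theorem of Arzhantsev on unirational cones \cite{Arz}. Our contribution is an explicit map in factorized form, valid over every field, with low degree, few parameters, and control of their size.

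Section \ref{sec.prelim} collects notation and earlier results. Section \ref{sec.twisted} introduces twisted factorizations and contains the results for general fields. Section \ref{sec.closures} treats closures, bounds and openness over $\RR$ and $\CC$. Conclusions and open problems are given in Section \ref{sec.conclusions}.

\section{Preliminaries}\label{sec.prelim}

We write $\FF$ for an arbitrary field, $\overline\FF$ for its algebraic closure, and $\KK$ for either $\RR$ or $\CC$. Unless stated otherwise, $m,n,r,d,a$ are integers with
\[
d\geq 1,\qquad 0<r<\min\{m,n\},\qquad 0\leq a\leq rd .
\]
The spaces of $m\times n$ polynomial matrices and of polynomial column vectors of length $m$, of degree at most $d$, are $\FF[\la]_d^{m\times n}$ and $\FF[\la]_d^{m}$. The degree of zero is $-\infty$, and rank means rank over $\FF(\la)$. We usually omit the variable $\la$. The $i$th row and $j$th column of $P$ are $P_{i*}$ and $P_{*j}$, the $i$th coordinate vector is $e_i$, and $t^+=\max\{t,0\}$. Over $\KK$, $\|P\|$ is the Euclidean norm of the list of all coefficients of $P$, and topological notions refer to this norm.

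A matrix $P=\sum_{k=0}^dP_k\la^k$ of rank $r$ has no finite or infinite eigenvalues if $\sum_kP_kx^ky^{d-k}$ has rank $r$ for every nonzero $(x,y)\in\overline\FF{}^2$. We denote by $\cE$ the set of these matrices. Over $\KK$, it is open in $\KK[\la]^{m\times n}_{d,r}$, because the unit sphere of $\CC^2$ is compact.

A {\it minimal basis} of a subspace of $\FF(\la)^m$ is a polynomial basis with the least possible sum of degrees. We use three facts from \cite{For}. First, the degrees of a minimal basis, called minimal indices, depend only on the subspace. Second, the columns of a polynomial matrix $L$ form a minimal basis if and only if $L(\la_0)$ has full column rank for all $\la_0\in\overline\FF$ and the leading coefficients of the columns are linearly independent. Third, in that case every polynomial vector in their span is $Lx$ with $x$ polynomial, and
\begin{equation}\label{eq.predictable}
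\deg(Lx)=\max_i\{\deg L_{*i}+\deg x_i\}.
\end{equation}
The same facts hold for rows.

\subsection{Degree lists and majorization}

Let $\Delta_a$ be the set of integer lists $\sigma=(\sigma_1,\ldots,\sigma_r)$ with $d\geq\sigma_1\geq\cdots\geq\sigma_r\geq0$ and $\sum_i\sigma_i=a$. We write $\rho\preceq\sigma$ if $\rho_1+\cdots+\rho_k\leq\sigma_1+\cdots+\sigma_k$ for all $k$. The following equivalences are standard \cite[Chapters 4 and 5]{MOA}.

\begin{lem}\label{lem.major}
For $\rho,\sigma\in\Delta_a$, the following statements are equivalent:
\begin{itemize}
\item[\rm (i)] $\rho\preceq\sigma$;
\item[\rm (ii)] $\sum_i(\rho_i-h)^+\leq\sum_i(\sigma_i-h)^+$ for every integer $h\geq0$;
\item[\rm (iii)] up to reordering, $\rho$ is obtained from $\sigma$ by finitely many steps, each replacing two entries $s,t$ with $s\geq t+2$ by $s-1,t+1$.
\end{itemize}
\end{lem}

The least element of $\Delta_a$ is the list $\beta$ whose entries differ by at most one. The greatest element is the list
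\[
\mu=(d,\ldots,d,s,0,\ldots,0)
\]
that has at most one entry different from $0$ and $d$. The letters $\beta$ and $\mu$ always denote these two lists, and their dependence on $a$ is understood. For $\sigma\in\Delta_a$ we define
\begin{align*}
\cL(\sigma)&=\{L\in\FF[\la]^{m\times r}:\ \deg L_{*i}\leq d-\sigma_i\ \text{ for all } i\},\\
\cR(\sigma)&=\{R\in\FF[\la]^{r\times n}:\ \deg R_{i*}\leq\sigma_i\ \text{ for all } i\},\\
\cC(\sigma)&=\{LR:\ L\in\cL(\sigma),\ R\in\cR(\sigma)\}.
\end{align*}
The set $\cC(\sigma)$ does not change if the entries of $\sigma$ are permuted. Its subset $\cA(\sigma)$ is obtained by requiring equality in all the degree bounds. Over $\KK$, the set $\cA(\sigma)$ is dense in $\cC(\sigma)$. We also put
\[
N_a=m(rd-a+r)+n(a+r),\qquad \kappa(\sigma)=\sum_{i<j}(\sigma_i-\sigma_j-1)^+ .
\]
Thus $\dim\cL(\sigma)+\dim\cR(\sigma)=N_a$ for every $\sigma\in\Delta_a$.

\subsection{Minimal rank factorizations and generic factorizations}

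The algebraic results that we take from \cite{DDVD} are gathered in the next theorem.

\begin{theo}\label{thm.ddvd}
Let $\FF$ be any field.
\begin{itemize}
\item[\rm (i)] {\rm \cite[Theorem 3.11, Remark 3.13, Corollary 3.17]{DDVD}} Let $P$ be any nonzero polynomial matrix, and let $L$ and $R$ be minimal bases of its column and row spaces. Then $P=LER$ with $E$ square and polynomial, and $\deg P=\max_{i,j}\{\deg L_{*i}+\deg E_{ij}+\deg R_{j*}\}$.
\item[\rm (ii)] {\rm \cite[Theorem 3.19]{DDVD}} $P\in\cE$ if and only if $P=LR$, where $L\in\FF[\la]^{m\times r}$ and $R\in\FF[\la]^{r\times n}$ are minimal bases with $\deg L_{*i}+\deg R_{i*}=d$ for all $i$.
\item[\rm (iii)] {\rm \cite[Theorem 4.1]{DDVD}} $\FF[\la]^{m\times n}_{d,r}=\bigcup_{0\leq a\leq rd}\bigcup_{\sigma\in\Delta_a}\cC(\sigma)$.
\end{itemize}
\end{theo}

The generic factorizations of \cite{DDVD} correspond to the sets $\cB_a=\cA(\beta)$ and $\cC_a=\cC(\beta)$, and to the set $\cM_a$ of the products in the definition of $\cB_a$ whose two factors are minimal bases. Over $\CC$, the orbit $\orb(K_a)$ consists of the matrices in $\cE$ for which the minimal indices of the right null space add up to $a$, those of the left null space add up to $rd-a$, and the indices within each of the two lists differ by at most one. The set called $\mathcal{MH}_a$ in \cite[Definition 4.10]{DDVD} is $\cM_a\cap\orb(K_a)$.

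\begin{theo}\label{thm.generic}
Let $\FF=\CC$. Then $\overline{\orb(K_a)}=\overline{\mathcal{MH}_a}=\overline{\cM_a}=\overline{\cB_a}=\overline{\cC_a}$ {\rm \cite[Theorem 4.17]{DDVD}}, and $\orb(K_a)$ is open in $\CC[\la]^{m\times n}_{d,r}$ {\rm \cite[Corollary 3.3]{DD17}}.
\end{theo}

\subsection{Polynomial parts}

Consider a formal series $F=\sum_{k\leq N}F_k\la^k$ with matrix coefficients. Its degree is the largest $k$ with $F_k\neq0$. We put $[F]_+=\sum_{k\geq0}F_k\la^k$ and $[F]_-=F-[F]_+$. An $r\times r$ series $G=I+\sum_{k\geq1}G_k\la^{-k}$ is called {\it normalized}. Normalized series form a group under multiplication.

For an integer list $\tau$ with all $\tau_i\geq-1$, let $\Lambda_\tau=\diag(\la^{\tau_1},\ldots,\la^{\tau_r})$ and
\[
\cV_\tau(G)=\{f\in\FF[\la]^r:\ \deg(\Lambda_\tau^{-1}G^{-1}f)\leq0\},\qquad \cV_\tau=\cV_\tau(I).
\]
So $\cV_\tau$ consists of the polynomial vectors with $\deg f_i\leq\tau_i$. For $\sigma\in\Delta_a$, the list with entries $\sigma_i-1$ is denoted by $\sigma-\one$.

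\begin{lem}\label{lem.trunc}
Let $G$ be normalized.
\begin{itemize}
\item[\rm (i)] The map $x\mapsto[Gx]_+$ is an isomorphism from $\cV_\tau$ onto $\cV_\tau(G)$, with inverse $f\mapsto[G^{-1}f]_+$.
\item[\rm (ii)] Let $\sigma\in\Delta_a$. Two matrices $L\in\FF[\la]^{m\times r}$ and $R\in\FF[\la]^{r\times n}$ satisfy
\begin{equation}\label{eq.adm}
\deg(LG\Lambda_\sigma)\leq d\quad\text{and}\quad\deg(\Lambda_\sigma^{-1}G^{-1}R)\leq0
\end{equation}
if and only if $L=[YG^{-1}]_+$ and $R=[GX]_+$ with $Y\in\cL(\sigma)$ and $X\in\cR(\sigma)$. In that case $Y=[LG]_+$ and $X=[G^{-1}R]_+$.
\end{itemize}
\end{lem}

\begin{proof}
For a polynomial vector $x$ we have $G^{-1}[Gx]_+=x-G^{-1}[Gx]_-$, and the last term has negative degree. Hence $[G^{-1}[Gx]_+]_+=x$. Exchanging $G$ and $G^{-1}$, we see that the two maps in item (i) are mutually inverse on $\FF[\la]^r$. Since $\tau_i\geq-1$, a series has degree at most $\tau_i$ if and only if its polynomial part does. This proves item (i). For item (ii), apply item (i) to the columns of $R$, and apply it to the columns of $L^T$ with the series $G^{-T}$ and with $\tau_i=d-\sigma_i$.
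\end{proof}

\section{Twisted rank factorizations of polynomial matrices}\label{sec.twisted}

In this section the field is arbitrary. We define the twisted products, and we prove that those with a given value of $a$ account for all the degree lists in $\Delta_a$ at once.

\begin{deff}\label{def.twisted}
Let $\cD_a$ be the vector space of the $r\times r$ matrices
\[
\Xi=\sum_{k=1}^{d-1}\Xi_k\la^{-k}\qquad\text{with $(\Xi_k)_{ij}=0$ unless $k<\mu_j-\mu_i$.}
\]
On the vector space $\Theta_a=\cL(\mu)\times\cD_a\times\cR(\mu)$ we define
\[
\Phi_a(Y,\Xi,X)=[Y(I+\Xi)^{-1}]_+\,[(I+\Xi)X]_+ .
\]
This expression is called a {\it twisted rank factorization}. The image of $\Phi_a$ is denoted by $\cT_a$.
\end{deff}

\begin{lem}\label{lem.size}
$\Phi_a$ is a polynomial map that is linear in $Y$, linear in $X$, and of degree at most two in $\Xi$. Moreover, $\dim\Theta_a=N_a+\kappa(\mu)$ and $\kappa(\mu)\leq(d-1)r^2/4$.
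\end{lem}

\begin{proof}
The list $\mu$ takes at most three values. They define a partition with respect to which $\Xi$ is strictly block lower triangular, so $(I+\Xi)^{-1}=I-\Xi+\Xi^2$. The only possible cubic term in $\Xi$ is $[Y\Xi^2]_+[\Xi X]_+$. It vanishes, because $Y\Xi^2$ is zero outside its first block column and the first block row of $\Xi X$ is zero.

Clearly $\dim\cD_a=\kappa(\mu)$. Let $\mu$ have $q$ entries equal to $d$ and $p$ entries equal to $0$. If $p+q=r$, then $\kappa(\mu)=pq(d-1)$. Otherwise $p+q=r-1$, the remaining entry $s$ satisfies $0<s<d$, and
\[
\kappa(\mu)=pq(d-1)+q(d-s-1)+p(s-1)\leq(d-1)\max\{p,q\}\,(\min\{p,q\}+1).
\]
The bound follows in both cases, since two numbers with sum $r$ have product at most $r^2/4$.
\end{proof}

\begin{example}\label{ex.222}
Let $d=r=a=2$. Then $\mu=(2,0)$ and $\Xi=\xi\la^{-1}e_2e_1^T$, so there is a single additional parameter $\xi$. Let $y_1,y_2$ be the columns of $Y$ and let $x_1,x_2$ be the rows of $X$. The vectors $y_1,x_2$ are constant, the vectors $y_2,x_1$ have degree at most two, and
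\[
\Phi_2(Y,\Xi,X)=y_1\,x_1(\la)+y_2(\la)\,x_2+\xi\,\frac{y_2(0)\,x_1(\la)-y_2(\la)\,x_1(0)}{\la}.
\]
It is shown in \cite[Example 4.15]{DDVD} that
\[
\begin{bmatrix}\la^2&0&0\\1&\la^2&1\\0&\la^2&1\end{bmatrix}
=\begin{bmatrix}0&\la^2\\1&1\\1&0\end{bmatrix}\begin{bmatrix}0&\la^2&1\\1&0&0\end{bmatrix}
\]
belongs to none of the sets $\cC_0,\ldots,\cC_4$. This matrix is a value of $\Phi_2$ with $\xi=0$. By Theorem \ref{thm.main} below, every product of an $m\times2$ pencil and a $2\times n$ pencil is a value of $\Phi_2$ as well. \qed
\end{example}

To compare different degree lists, we use an object that does not refer to any of them.

\begin{deff}\label{def.shift}
A {\it shift pair} in $\FF[\la]^p_d$ is a pair $(U,W)$ of $\FF$-subspaces of $\FF[\la]^p_d$ such that
\[
U+\la U\subseteq W,\qquad\dim U=a,\qquad\dim W=a+r .
\]
The pair {\it carries} a polynomial matrix if all the columns of the matrix lie in $W$.
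\end{deff}

For instance, $(\cV_{\sigma-\one},\cV_\sigma)$ is a shift pair in $\FF[\la]_d^r$ for each $\sigma\in\Delta_a$. The next lemma shows that every shift pair is a copy of one of these.

\begin{lem}\label{lem.chains}
Let $(U,W)$ be a shift pair. There are a list $\sigma\in\Delta_a$ and vectors $v_1,\ldots,v_r$ such that the vectors $\la^jv_i$ with $0\leq j\leq\sigma_i$ form a basis of $W$, and those with $j<\sigma_i$ form a basis of $U$. For $h\geq0$, the space $U^{(h)}=\{u:\ u,\la u,\ldots,\la^hu\in U\}$ satisfies
\begin{equation}\label{eq.dimUh}
\dim U^{(h)}=\sum_i(\sigma_i-h)^+ .
\end{equation}
In particular, $\sigma$ is determined by the pair.
\end{lem}

\begin{proof}
Define $J_0,J_1:U\to W$ by $J_0u=u$ and $J_1u=\la u$. The map $J_0$ is injective. For every $z\in\overline\FF$, the map $zJ_0-J_1$ is injective on $\overline\FF\otimes U$, because it is multiplication by $z-\la$. Hence the Kronecker form of this $(a+r)\times a$ pencil, which exists over any field \cite{Die}, consists of $r$ left singular blocks. Let their sizes be $(\sigma_i+1)\times\sigma_i$, in nonincreasing order. The $i$th block provides basis vectors $u_j\in U$ and $w_j\in W$ with $J_0u_j=w_j$ and $J_1u_j=w_{j+1}$ for $0\leq j<\sigma_i$. Thus $w_j=\la^jv_i$, where $v_i=w_0$. The nonzero vector $\la^{\sigma_i}v_i$ has degree at most $d$, so $\sigma_i\leq d$.

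Finally, $U^{(h+1)}=\{u\in U:\la u\in U^{(h)}\}$. By induction on $h$, the space $U^{(h)}$ is spanned by the $\la^jv_i$ with $j<\sigma_i-h$, which gives \eqref{eq.dimUh}.
\end{proof}

We call $\sigma$ the {\it type} of the pair. With $V=[v_1\ \cdots\ v_r]$, we have $U=V\cV_{\sigma-\one}$, $W=V\cV_\sigma$ and $\deg v_i\leq d-\sigma_i$. Therefore, an $m\times n$ matrix carried by a shift pair of type $\sigma$ belongs to $\cC(\sigma)$.

The lengths of the chains in Lemma \ref{lem.chains} depend on the pair. The key step is to trade these exact chains for chains with correction terms, whose lengths are always given by $\mu$.

\begin{deff}\label{def.adapted}
A basis $b=(b_{ij})$ of $W$, indexed by $1\leq i\leq r$ and $0\leq j\leq\mu_i$, is {\it adapted} to the shift pair $(U,W)$ if the $b_{ij}$ with $j<\mu_i$ form a basis of $U$ and there are scalars $g=(g_{lij})$ such that
\begin{equation}\label{eq.rec}
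b_{i,j+1}=\la b_{ij}+\sum_{l=1}^rg_{lij}\,b_{l0}\qquad(1\leq i\leq r,\ 0\leq j<\mu_i).
\end{equation}
\end{deff}

\begin{lem}\label{lem.adapted}
Every shift pair has an adapted basis.
\end{lem}

\begin{proof}
Take $\sigma$ and $v_1,\ldots,v_r$ from Lemma \ref{lem.chains}. We construct a linear map $A:W\to U$ with $A(\la u)=u$ for all $u\in U$. This condition fixes $A(\la^jv_i)$ for $j\geq1$ and leaves the vectors $Av_i\in U$ free. We choose them one at a time.

Let $U_k$ be the span of the $\la^jv_i$ with $i\leq k$ and $j<\sigma_i$. Assume that $Av_1,\ldots,Av_k$ have been chosen so that $A$ maps $U_k$ into itself and is nilpotent there, with some Jordan blocks of size $d$ and one further block of size $s$, where $0\leq s<d$. Let $w$ generate this further block, with $w=0$ if $s=0$. Put $y=\sigma_{k+1}$. If $y=0$, set $Av_{k+1}=0$. If $y>0$, let $t=\la^{y-1}v_{k+1}$, so that $A^yt=Av_{k+1}$, and distinguish two cases.
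\begin{itemize}
\item If $s+y\leq d$, set $Av_{k+1}=w$. Then $t$ generates a block of size $s+y$, which replaces the block of size $s$.
\item If $s+y>d$, set $Av_{k+1}=A^{s+y-d}w$. The invariant subspace generated by $t$ and $w$ has dimension $s+y$. It is also generated by $t$ and $w'=w-A^{d-s}t$, and we have $A^dt=A^sw=0$ and $A^{s+y-d}w'=0$. Counting dimensions, it is the direct sum of two blocks, of sizes $d$ and $s+y-d<d$.
\end{itemize}
In all cases the assumption holds for $k+1$.

After $r$ steps, $A|_U$ is nilpotent and the sizes of its Jordan blocks are the nonzero $\mu_i$. Since $A(W)=U$, we get $\rank A^{h+1}=\sum_i(\mu_i-h)^+$ for $h\geq0$. So $A$, regarded as an operator on $W$, is nilpotent with $r$ blocks of sizes $\mu_i+1$. Choose a Jordan basis, with $Ab_{i0}=0$ and $Ab_{i,j+1}=b_{ij}$. The $b_{ij}$ with $j<\mu_i$ span $A(W)=U$. For these indices, $b_{i,j+1}-\la b_{ij}$ lies in $\ker A$, which is spanned by $b_{10},\ldots,b_{r0}$. This is \eqref{eq.rec}.
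\end{proof}

The next two lemmas convert the recurrence \eqref{eq.rec} into a twisted factorization.

\begin{lem}\label{lem.reduce}
Every normalized $G$ can be written uniquely as $G=(I+\Xi)Z$, where $\Xi\in\cD_a$ and $Z$ is normalized with $\deg(\Lambda_\mu^{-1}Z\Lambda_\mu)\leq0$. The coefficients of $\Xi$ are polynomials in those of $G$. For $\sigma=\mu$, the conditions \eqref{eq.adm} hold for $G$ if and only if they hold for $I+\Xi$.
\end{lem}

\begin{proof}
Write $Z=I+\sum_{k\geq1}Z_k\la^{-k}$. The degree condition on $Z$ says that $(Z_k)_{ij}=0$ whenever $k<\mu_j-\mu_i$. So $Z_k$ must vanish in exactly those positions in which $\Xi_k$ is free. The equation $G=(I+\Xi)Z$ reads
\[
\Xi_k+Z_k=G_k-\sum_{h=1}^{k-1}\Xi_hZ_{k-h}\qquad(k\geq1),
\]
and it determines $\Xi_k$ and $Z_k$ recursively, by polynomial formulas.

The series $Z'=\Lambda_\mu^{-1}Z\Lambda_\mu$ has degree at most zero, and $\det Z'=\det Z$ has constant term $1$. Hence $Z'^{-1}$ also has degree at most zero, and multiplication by $Z'$ or $Z'^{-1}$ does not change degrees. The last assertion follows from $G\Lambda_\mu=(I+\Xi)\Lambda_\mu Z'$.
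\end{proof}

\begin{lem}\label{lem.data}
Consider triples $(b,g,x)$ formed by vectors $b_{ij}\in\FF[\la]^m_d$, not necessarily independent, and scalars $g_{lij}$ that satisfy \eqref{eq.rec}, together with constant rows $x_{ij}\in\FF^{1\times n}$, where $0\leq j\leq\mu_i$. There is a map $\vartheta$ from these triples to $\Theta_a$, given by polynomial formulas, with the following properties:
\begin{itemize}
\item[\rm (i)] $\Phi_a(\vartheta(b,g,x))=\sum_{i,j}b_{ij}x_{ij}$.
\item[\rm (ii)] Every $(Y,\Xi,X)\in\Theta_a$ equals $\vartheta(b,g,x)$ for a triple in which $b_{ij}=L[(I+\Xi)\la^je_i]_+$, where $L=[Y(I+\Xi)^{-1}]_+$.
\end{itemize}
\end{lem}

\begin{proof}
Given a triple, define a normalized $G$ by $(G_{j+1})_{li}=g_{lij}$ for $0\leq j<\mu_i$ and $(G_{j+1})_{li}=0$ for $j\geq\mu_i$. Put
\[
L=[b_{10}\ \cdots\ b_{r0}],\qquad X^0=\sum_{i,j}\la^je_ix_{ij}\in\cR(\mu),\qquad R=[GX^0]_+ .
\]
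We have the identity
\begin{equation}\label{eq.truncrec}
[G\la^{j+1}e_i]_+=\la\,[G\la^je_i]_++G_{j+1}e_i .
\end{equation}
Comparing it with \eqref{eq.rec}, we obtain $b_{ij}=L[G\la^je_i]_+$ by induction on $j$. Hence $\sum b_{ij}x_{ij}=LR$. The vector $G\la^{\mu_i}e_i$ is polynomial, so the $i$th column of $LG\Lambda_\mu$ is $b_{i,\mu_i}$, which has degree at most $d$. Together with Lemma \ref{lem.trunc}-(i), this shows that $L$, $R$ and $G$ satisfy \eqref{eq.adm} with $\sigma=\mu$. Take $\Xi$ from Lemma \ref{lem.reduce} and define
\[
\vartheta(b,g,x)=\big([L(I+\Xi)]_+,\ \Xi,\ [(I+\Xi)^{-1}R]_+\big).
\]
By Lemmas \ref{lem.reduce} and \ref{lem.trunc}-(ii), this point lies in $\Theta_a$ and its image is $LR$. This proves item (i).

For item (ii), let $g_{lij}=(\Xi_{j+1})_{li}$ and let $x_{ij}$ be the coefficient of $\la^j$ in $X_{i*}$. The vectors $b_{ij}$ of the statement satisfy \eqref{eq.rec}, by \eqref{eq.truncrec}, and they have degree at most $d$, by Lemma \ref{lem.trunc}. Since $(\Xi_k)_{li}=0$ for $k>\mu_i$, the construction above gives $G=I+\Xi$, the same matrix $L$, and $X^0=X$. Then $Z=I$ in Lemma \ref{lem.reduce}, and $\vartheta(b,g,x)=(Y,\Xi,X)$.
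\end{proof}

We can now prove the first main result.

\begin{theo}\label{thm.main}
Let $\FF$ be any field, $d\geq1$ and $0<r<\min\{m,n\}$. Then
\begin{itemize}
\item[\rm (i)] $\displaystyle\cT_a=\bigcup_{\sigma\in\Delta_a}\cC(\sigma)$ for $a=0,1,\ldots,rd$, and
\item[\rm (ii)] $\displaystyle\FF[\la]^{m\times n}_{d,r}=\bigcup_{0\leq a\leq rd}\cT_a$.
\end{itemize}
\end{theo}

\begin{proof}
Proof of $\cT_a\subseteq\bigcup_\sigma\cC(\sigma)$. Let $P=LR$, where $L=[YG^{-1}]_+$, $R=[GX]_+$, $G=I+\Xi$ and $(Y,\Xi,X)\in\Theta_a$. By Lemma \ref{lem.trunc}-(i), the pair $(\cV_{\mu-\one}(G),\cV_\mu(G))$ is a shift pair in $\FF[\la]_d^r$, and it carries $R$. Let $\sigma$ and $V=[v_1\ \cdots\ v_r]$ be given by Lemma \ref{lem.chains}. Then $R=VR'$ with $R'\in\cR(\sigma)$. By \eqref{eq.adm}, for every $f\in\cV_\mu(G)$ the vector
\[
Lf=(LG\Lambda_\mu)(\Lambda_\mu^{-1}G^{-1}f)
\]
has degree at most $d$. Taking $f=\la^{\sigma_i}v_i$, we get $LV\in\cL(\sigma)$. So $P=(LV)R'\in\cC(\sigma)$.

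Proof of $\cC(\sigma)\subseteq\cT_a$. Let $P=LR$ with $L\in\cL(\sigma)$ and $R\in\cR(\sigma)$. By Lemma \ref{lem.adapted}, the pair $(\cV_{\sigma-\one},\cV_\sigma)$ has an adapted basis $(f_{ij})$, and we can write $R=\sum f_{ij}x_{ij}$ with constant rows $x_{ij}$. The vectors $b_{ij}=Lf_{ij}$ have degree at most $d$ and satisfy \eqref{eq.rec}. Since $P=\sum b_{ij}x_{ij}$, Lemma \ref{lem.data}-(i) gives $P\in\cT_a$.

Item (ii) follows from item (i) and Theorem \ref{thm.ddvd}-(iii).
\end{proof}

\begin{rem}[The case of matrix pencils]\label{rem.pencils}
If $d=1$, then $\cD_a=\{0\}$ and $\beta=\mu$. So $\cT_a=\cC_a$, and Theorem \ref{thm.main}-(ii) reduces to \cite[Lemma 4]{DDL}. For pencils the most balanced and the most unbalanced lists coincide. The extension in \cite{DDVD} follows the first of these lists, and Theorem \ref{thm.main} follows the second.
\end{rem}

\subsection{The skew-symmetric case}

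Let $2\leq2r\leq m-1$. By \cite[Theorem 3.1]{DDH}, the complex skew-symmetric $m\times m$ polynomial matrices of degree at most $d$ and rank at most $2r$ form the closure of the set of matrices $UV^T-VU^T$, where $U$ and $V$ are $m\times r$ with degrees at most $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. With $r(d-1)$ additional parameters we obtain an exact description.

\begin{theo}\label{thm.skew}
Let $\FF$ have characteristic different from two, $d\geq1$ and $2\leq2r\leq m$. The skew-symmetric $m\times m$ polynomial matrices of degree at most $d$ and rank at most $2r$ are exactly the matrices
\begin{equation}\label{eq.skew}
(X+[Y\Xi]_+)\,Y^T-Y\,(X+[Y\Xi]_+)^T,
\end{equation}
where $X\in\FF^{m\times r}$, $Y\in\FF[\la]_d^{m\times r}$, and $\Xi=\sum_{k=1}^{d-1}\Xi_k\la^{-k}$ with diagonal $\Xi_k\in\FF^{r\times r}$.
\end{theo}

\begin{proof}
Write $u\wedge v=uv^T-vu^T$. The matrix \eqref{eq.skew} is a sum of $r$ terms of the form
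\begin{equation}\label{eq.wedge}
(x+[\xi y]_+)\wedge y=(x-[\xi y]_-)\wedge y ,
\end{equation}
with independent parameters. The equality holds because $\xi$ is a scalar series, so that $(\xi y)\wedge y=0$. Each term is skew-symmetric of rank at most two, and the right-hand side shows that its degree is at most $d$.

Conversely, let $P\neq0$ be skew-symmetric, of degree at most $d$ and rank $2s\leq2r$. Let $L$ be a minimal basis of its column space. By Theorem \ref{thm.ddvd}-(i), $P=LEL^T$ with $E$ skew-symmetric of size $2s$, as in \cite[Lemma 3.2]{DDH}. Moreover, $u=L_{*1}$ and $v=\sum_jE_{1j}L_{*j}$ satisfy $\deg u+\deg v\leq d$. We have $P-u\wedge v=LE'L^T$, where $E'$ is obtained from $E$ by setting its first row and column to zero. This matrix is skew-symmetric of rank less than $2s$, and hence of rank at most $2s-2$. By induction, $P$ is a sum of $r$ terms $u\wedge v$, possibly zero, each with $\deg u\leq k$ and $\deg v\leq d-k$ for some $0\leq k\leq d$. Since $u\wedge v=v\wedge(-u)$, we may assume $k<d$.

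It remains to write such a term in the form \eqref{eq.wedge}. If $k=0$, take $x=u$, $y=v$ and $\xi=0$. If $0<k<d$, take $\xi=\la^{k-d}$ and $y=v+\la^{d-k}u$, and let $-x$ be the coefficient of $\la^{d-k}$ in $v$. Then $x+[\xi y]_+=u$ and $u\wedge y=u\wedge v$.
\end{proof}

\section{Closures of generic factorizations in $\KK[\la]^{m\times n}_{d,r}$ and related results}\label{sec.closures}

From now on the field is $\KK=\RR$ or $\KK=\CC$. We identify $\cT_a$ with the closure of the generic factorizations, and then we study how the parameters depend on the matrix.

A sequence of subspaces of $\KK[\la]_d^m$ is said to converge if the orthogonal projectors onto them converge. The condition $U+\la U\subseteq W$ is closed, so the shift pairs in $\KK[\la]_d^m$ form a compact subset of a product of two Grassmannians. If $P_k\to P$, $(U_k,W_k)\to(U,W)$ and each $(U_k,W_k)$ carries $P_k$, then $(U,W)$ carries $P$.

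\begin{theo}\label{thm.closure}
For every $\rho\in\Delta_a$,
\[
\overline{\cA(\rho)}=\overline{\cC(\rho)}=\bigcup_{\sigma\in\Delta_a,\ \sigma\succeq\rho}\cC(\sigma).
\]
Moreover, every matrix in this set is carried by a shift pair in $\KK[\la]^m_d$.
\end{theo}

\begin{proof}
The first equality holds because $\cA(\rho)$ is dense in $\cC(\rho)$.

Proof of $\overline{\cC(\rho)}\subseteq\bigcup_{\sigma\succeq\rho}\cC(\sigma)$. The matrices $L$ of rank $r$ are dense in $\cL(\rho)$, as one sees by perturbing the constant coefficient. For such an $L$, the pair $(L\cV_{\rho-\one},L\cV_\rho)$ is a shift pair of type $\rho$ that carries $LR$ for all $R\in\cR(\rho)$. Hence any $P\in\overline{\cC(\rho)}$ is a limit of matrices carried by shift pairs $(U_k,W_k)$ of type $\rho$. Passing to a subsequence, these pairs converge to a shift pair $(U,W)$ that carries $P$. Let $\sigma$ be its type, so that $P\in\cC(\sigma)$.

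The space $U^{(h)}$ is the kernel of the map $u\mapsto((I-\Pi_U)\la^ju)_{0\leq j\leq h}$ on $\KK[\la]_d^m$, where $\Pi_U$ is the orthogonal projector of $\KK[\la]^m_{d+h}$ onto $U$. This map depends continuously on $U$, and the dimension of a kernel cannot drop in a limit. By \eqref{eq.dimUh}, $\sum_i(\sigma_i-h)^+\geq\sum_i(\rho_i-h)^+$ for all $h\geq0$. So $\sigma\succeq\rho$ by Lemma \ref{lem.major}.

Proof of the reverse inclusion. By Lemma \ref{lem.major}, it suffices to show that $\cC(\sigma)\subseteq\overline{\cC(\sigma')}$ when $\sigma_i\geq\sigma_j+2$ and $\sigma'$ is obtained by replacing $\sigma_i,\sigma_j$ by $\sigma_j+1,\sigma_i-1$. Over $\CC$ this is the content of \cite[Theorem 4.5-(ii)]{DDVD}. We give a version of that argument for both fields. Let $Y\in\cL(\sigma)$, $X\in\cR(\sigma)$ and $\varepsilon\neq0$, and put
\[
G=I+\varepsilon\la^{-1}e_je_i^T,\qquad E=I-\varepsilon^{-1}\la\,e_ie_j^T,\qquad L=[YG^{-1}]_+,\qquad R=[GX]_+ .
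\]
Then $LR\to YX$ as $\varepsilon\to0$. The matrix $E$ has a polynomial inverse. The matrices $EG$ and $(EG)^{-1}$ differ from $I$ only in the rows and columns $i,j$, where they equal
\[
\begin{bmatrix}0&-\la/\varepsilon\\ \varepsilon/\la&1\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}1&\la/\varepsilon\\ -\varepsilon/\la&0\end{bmatrix}.
\]
By \eqref{eq.adm}, rows $i$ and $j$ of $ER=(EG)(G^{-1}R)$ have degrees at most $\sigma_j+1$ and $\sigma_i-1$. Likewise, columns $i$ and $j$ of $LE^{-1}=(LG)(EG)^{-1}$ have degrees at most $d-\sigma_j-1$ and $d-\sigma_i+1$. The other rows and columns keep their bounds. Therefore $LR=(LE^{-1})(ER)\in\cC(\sigma')$.
\end{proof}

To tell the sets $\cC(\sigma)$ apart, we use matrices without eigenvalues.

\begin{lem}\label{lem.unique}
Let $P\in\cE$, and let $\rho$ be the nonincreasing list of the minimal indices of its row space.
\begin{itemize}
\item[\rm (i)] Among all the sets $\cC(\sigma)$ with $\sigma\in\Delta_0\cup\cdots\cup\Delta_{rd}$, the matrix $P$ belongs to $\cC(\rho)$ and to no other. If $P=LR$ with $L\in\cL(\rho)$ and $R\in\cR(\rho)$, then $L$ and $R$ are minimal bases that attain all their degree bounds.
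\item[\rm (ii)] Exactly one shift pair in $\KK[\la]_d^m$ carries $P$.
\end{itemize}
Moreover, every $\rho\in\Delta_a$ arises in this way from a matrix $P_\rho\in\cE$ with integer coefficients.
\end{lem}

\begin{proof}
By Theorem \ref{thm.ddvd}-(ii), $P\in\cC(\rho)$ and the minimal indices of the column space of $P$ are the numbers $d-\rho_i$. Let $P=LR$ with $L\in\cL(\sigma)$ and $R\in\cR(\sigma)$. Since $P$ has rank $r$, the factors are polynomial bases of its column and row spaces. Hence
\[
\sum_i\sigma_i\geq\sum_i\deg R_{i*}\geq\sum_i\rho_i,\qquad
\sum_i(d-\sigma_i)\geq\sum_i\deg L_{*i}\geq\sum_i(d-\rho_i).
\]
Adding the two chains shows that all the inequalities are equalities. So both factors are minimal bases that attain their degree bounds, and $\sigma=\rho$. This proves item (i).

A shift pair carrying $P$ exists by Theorem \ref{thm.closure}. Let $(U,W)$ be any such pair, with $\sigma$ and $V$ as in Lemma \ref{lem.chains}. By item (i), $V$ is a minimal basis of the column space of $P$, with column degrees $d-\sigma_i$. By \eqref{eq.predictable}, $W=V\cV_\sigma$ and $U=V\cV_{\sigma-\one}$ are the intersections of that column space with $\KK[\la]^m_d$ and $\KK[\la]^m_{d-1}$. This proves item (ii).

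For the last assertion, take $P_\rho=LR$ with $L_{*i}=\la^{d-\rho_i}e_i+e_{i+1}$ and $R_{i*}=\la^{\rho_i}e_i^T+e_{i+1}^T$. This is possible because $m,n>r$. Both factors are minimal bases, so Theorem \ref{thm.ddvd}-(ii) applies.
\end{proof}

In particular, none of the $\binom{d+r}{r}$ sets in Theorem \ref{thm.ddvd}-(iii) can be dropped. Our second main result shows that twisted factorizations reduce this number to the least possible value.

\begin{theo}\label{thm.components}
Let $\KK=\RR$ or $\CC$, $d\geq1$ and $0<r<\min\{m,n\}$.
\begin{itemize}
\item[\rm (i)] $\cT_a=\overline{\cB_a}=\overline{\cC_a}$ for $a=0,1,\ldots,rd$. In particular, $\cT_a$ is closed.
\item[\rm (ii)] If $\KK=\CC$, then $\cT_a=\overline{\orb(K_a)}$, and $\cT_0,\ldots,\cT_{rd}$ are the irreducible components of $\CC[\la]^{m\times n}_{d,r}$.
\item[\rm (iii)] $\KK[\la]^{m\times n}_{d,r}$ is not the union of the images of fewer than $rd+1$ polynomial maps defined on finite-dimensional vector spaces over $\KK$.
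\end{itemize}
\end{theo}

\begin{proof}
Item (i). Apply Theorem \ref{thm.closure} to the least element $\beta$ of $\Delta_a$ and use Theorem \ref{thm.main}-(i).

Item (ii). The equality follows from item (i) and Theorem \ref{thm.generic}. The image of a complex polynomial map is constructible and has irreducible Zariski closure. A constructible set that is closed in the Euclidean topology is Zariski closed. So each $\cT_a$ is an irreducible algebraic set. These sets cover $\CC[\la]^{m\times n}_{d,r}$. None of them contains another, because for $\rho\in\Delta_a$ the matrix $P_\rho$ lies only in $\cT_a$, by Lemma \ref{lem.unique}.

Item (iii). Let $\Psi:\KK^N\to\KK[\la]^{m\times n}_{d,r}$ be a polynomial map. The minors of order $r+1$ of $\Psi$ vanish identically, so the same formulas map $\CC^N$ into $\CC[\la]^{m\times n}_{d,r}$. As $\CC^N$ is irreducible, the image lies in a single component. Choose one list $\rho\in\Delta_a$ for each $a$. The image of $\Psi$ contains at most one of the corresponding $rd+1$ real matrices $P_\rho$.
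\end{proof}

The next corollary measures what the sets $\cC_a$ leave out.

\begin{cor}\label{cor.missed}
\begin{itemize}
\item[\rm (i)] For $\rho\in\Delta_a$, the set $\cC(\rho)$ is closed if and only if $\rho=\mu$. In particular, $\cC_a$ is closed if and only if $d=1$, or $r=1$, or $\min\{a,rd-a\}\leq1$.
\item[\rm (ii)] If $\KK=\CC$, then $\dim\overline{\cC(\rho)}=N_a-r^2-\kappa(\rho)$ for $\rho\in\Delta_a$. Hence the number $\kappa(\mu)$ of additional parameters equals the codimension of $\cC(\mu)$ in $\cT_a$.
\item[\rm (iii)] If $\KK=\CC$, $r\geq2$ and $a=kr$ with $0<k<d$, then $\cC_0\cup\cdots\cup\cC_{rd}$ misses a dense subset of a hypersurface of $\cT_a$.
\end{itemize}
\end{cor}

\begin{proof}
Item (i). By Theorem \ref{thm.closure}, $\cC(\mu)$ is closed. If $\rho\neq\mu$, then $P_\mu\in\overline{\cC(\rho)}\setminus\cC(\rho)$. Finally, $\beta=\mu$ if and only if $\beta$ has at most one entry different from $0$ and $d$, which happens exactly in the listed cases.

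Item (ii). Consider the multiplication map on $\cL(\rho)\times\cR(\rho)$. The preimage of $\cE$ is open and nonempty. Let $(L,R)$ belong to it. By Lemma \ref{lem.unique}-(i) and \eqref{eq.predictable}, every point of its fiber has the form $(LV^{-1},VR)$, where $V$ is a nonsingular polynomial matrix with $\deg V_{ij}\leq\rho_i-\rho_j$. Conversely, any such $V$ has constant determinant, so $V^{-1}$ is polynomial and obeys the same bounds, and $(LV^{-1},VR)$ lies in the fiber. Thus the generic fiber has dimension
\[
\sum_{i,j}(\rho_i-\rho_j+1)^+=r^2+\kappa(\rho).
\]
This gives the formula. The last assertion follows from $\kappa(\beta)=0$.

Item (iii). The list $\rho=(k+1,k,\ldots,k,k-1)$ has $\kappa(\rho)=1$, so $\overline{\cC(\rho)}$ is a hypersurface of $\cT_a$. The preimage of $\cE$ in item (ii) is Zariski open, since $\cE$ is defined by the absence of common projective zeros of the minors of order $r$. Hence $\cE\cap\cC(\rho)$ is dense in this hypersurface. By Lemma \ref{lem.unique}-(i), it meets none of the sets $\cC_0,\ldots,\cC_{rd}$.
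\end{proof}

\subsection{Dependence of the parameters on the matrix}

The chains of Lemma \ref{lem.chains} cannot be chosen continuously, since their lengths jump. The key technical result of this section is that adapted bases do not have this defect.

\begin{lem}\label{lem.lift}
Let $(U_k,W_k)\to(U,W)$ be shift pairs in $\KK[\la]_d^m$, and let $b$ be a basis adapted to $(U,W)$, with scalars $g$. Then, for large $k$, there are bases $b^{(k)}$ adapted to $(U_k,W_k)$, with scalars $g^{(k)}$, such that $b^{(k)}\to b$ and $g^{(k)}\to g$.
\end{lem}

\begin{proof}
Define $T_k:W\to W_k$ as the orthogonal projection onto $U_k$ on the subspace $U$, and as the orthogonal projection onto $W_k$ on a fixed complement of $U$ in $W$. Then $T_kw\to w$ for all $w\in W$. For large $k$, therefore, $T_k$ is an isomorphism with $T_kU=U_k$. Define $J,J_k\in\Hom(U,W)$ by $Ju=\la u$ and $J_ku=T_k^{-1}(\la T_ku)$. We have $J_k\to J$.

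Let $W_0$ be the span of $b_{10},\ldots,b_{r0}$. For small $H\in\End(W)$ with $HU\subseteq U$, and for $B\in\Hom(U,W_0)$, put
\[
\Psi(H,B)=(I+H)(J+B)(I+H)^{-1}|_U\in\Hom(U,W).
\]
Then $\Psi(0,0)=J$, and the derivative of $\Psi$ at $(0,0)$ is
\[
(H,B)\longmapsto HJ-JH|_U+B .
\]
We claim that it is surjective. Define $A:W\to U$ by $Ab_{i0}=0$ and $Ab_{i,j+1}=b_{ij}$. This map is nilpotent with kernel $W_0$, and $AJ=I_U$ by \eqref{eq.rec}. Fix a projection $\pi:W\to U$. The operator $S\mapsto AS\pi J$ on $\End(U)$ is nilpotent, because $A$ is. So, given $F\in\Hom(U,W)$, the equation
\[
AS\pi J-S=AF
\]
has a solution $S\in\End(U)$. Put $H=S\pi$ and $B=F-HJ+JH|_U$. Then $AB=AF-AS\pi J+S=0$, so $B$ takes values in $W_0$. This proves the claim.

By the implicit function theorem, for large $k$ there are $(H_k,B_k)\to(0,0)$ with $\Psi(H_k,B_k)=J_k$. Put $b^{(k)}_{ij}=T_k(I+H_k)b_{ij}$. These vectors form a basis of $W_k$ that tends to $b$, and those with $j<\mu_i$ form a basis of $U_k$. For $j<\mu_i$,
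\[
\la b^{(k)}_{ij}=T_kJ_k(I+H_k)b_{ij}=T_k(I+H_k)\Big(b_{i,j+1}-\sum_lg_{lij}b_{l0}+B_kb_{ij}\Big).
\]
Since $B_kb_{ij}$ lies in $W_0$ and tends to zero, this is \eqref{eq.rec} for $b^{(k)}$, with scalars $g^{(k)}\to g$.
\end{proof}

\begin{theo}\label{thm.parameters}
Let $\KK=\RR$ or $\CC$, $d\geq1$ and $0<r<\min\{m,n\}$.
\begin{itemize}
\item[\rm (i)] Every convergent sequence in $\cT_a$ has a subsequence that is the image under $\Phi_a$ of a convergent sequence in $\Theta_a$.
\item[\rm (ii)] There is a constant $C$, depending only on $d$ and $r$, such that every $P\in\cT_a$ can be written as $P=\Phi_a(Y,\Xi,X)$ with
\[
\|\Xi\|\leq1,\qquad\|Y\|\leq C\|P\|^{1/2},\qquad\|X\|\leq C\|P\|^{1/2}.
\]
\item[\rm (iii)] If $\theta\in\Theta_a$ and $\Phi_a(\theta)\in\cE$, then $\Phi_a$ maps every neighborhood of $\theta$ onto a neighborhood of $\Phi_a(\theta)$ in $\KK[\la]^{m\times n}_{d,r}$.
\end{itemize}
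\end{theo}

\begin{proof}
Proof of item (i). Let $P_k\to P$ in $\cT_a$. By Theorem \ref{thm.closure}, each $P_k$ is carried by a shift pair $(U_k,W_k)$. Passing to a subsequence, these pairs converge to a pair $(U,W)$ that carries $P$. Choose a basis $b$ adapted to $(U,W)$, and take $b^{(k)}$ and $g^{(k)}$ from Lemma \ref{lem.lift}. Write $P_k=\sum b_{ij}^{(k)}x_{ij}^{(k)}$ and $P=\sum b_{ij}x_{ij}$. The $b_{ij}$ are linearly independent over $\KK$, so $x^{(k)}\to x$. By Lemma \ref{lem.data},
\begin{equation}\label{eq.thetak}
\theta_k=\vartheta(b^{(k)},g^{(k)},x^{(k)})\longrightarrow\vartheta(b,g,x),\qquad\Phi_a(\theta_k)=P_k .
\end{equation}

Proof of item (ii). First fix $m$, $n$ and $a$. There is a number $M\geq1$ such that every $P\in\cT_a$ with $\|P\|=1$ has a preimage with $\|Y\|,\|\Xi\|,\|X\|\leq M$. Otherwise there would be matrices $P_k\in\cT_a$ of norm one all of whose preimages have norm larger than $k$, and a convergent subsequence would contradict item (i).

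Let $\Gamma=\diag(1,M^{-1},\ldots,M^{1-r})$. Replacing $(Y,\Xi,X)$ by $(Y\Gamma^{-1},\Gamma\Xi\Gamma^{-1},\Gamma X)$ does not change the value of $\Phi_a$. Since $\Xi$ is strictly lower triangular, $\|\Gamma\Xi\Gamma^{-1}\|\leq1$. The other two norms are at most $M^r$. As $\Phi_a$ is linear in $Y$ and in $X$, the required bounds hold for all $P\in\cT_a$ with $C=M^r$.

To remove the dependence on $m$ and $n$, write $P=LR$ with $L\in\cL(\sigma)$, $R\in\cR(\sigma)$ and $\sigma\in\Delta_a$. The coefficients of the columns of $L$ span a space of dimension at most $r(d+1)$, and so do those of the rows of $R$. Hence $P=Q_1P'Q_2$, where $Q_1$ and $Q_2$ are constant, $Q_1$ has orthonormal columns, $Q_2$ has orthonormal rows, and $P'$ belongs to the set $\cC(\sigma)$ of size
\[
\min\{m,r(d+1)\}\times\min\{n,r(d+1)\}.
\]
If $P'=\Phi_a(Y',\Xi,X')$, then $P=\Phi_a(Q_1Y',\Xi,X'Q_2)$, and all the norms are preserved. For given $d$ and $r$, only finitely many sizes of $P'$ and finitely many values of $a$ occur. We take the largest of the corresponding constants.

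Proof of item (iii). Let $\theta=(Y,\Xi,X)$ and $P=\Phi_a(\theta)$, and let $P_k\to P$ in $\KK[\la]^{m\times n}_{d,r}$. It suffices to find $\theta_k\to\theta$ with $\Phi_a(\theta_k)=P_k$ for large $k$. The sets $\cT_{a'}$ with $a'\neq a$ are closed and, by Lemma \ref{lem.unique}-(i), they do not contain $P$. So $P_k\in\cT_a$ for large $k$. Let $(U_k,W_k)$ carry $P_k$. By compactness and Lemma \ref{lem.unique}-(ii), the whole sequence $(U_k,W_k)$ converges to the unique pair $(U,W)$ that carries $P$.

Write $\theta=\vartheta(b,g,x)$ as in Lemma \ref{lem.data}-(ii). The matrix $L=[Y(I+\Xi)^{-1}]_+$ has rank $r$, because $P$ does. Hence the vectors $b_{ij}=L[(I+\Xi)\la^je_i]_+$ are linearly independent, by Lemma \ref{lem.trunc}-(i). They satisfy \eqref{eq.rec}, so they form an adapted basis of a shift pair. This pair carries $P$, and therefore it is $(U,W)$. Using this basis in the proof of item (i), we obtain \eqref{eq.thetak} with limit $\theta$.
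\end{proof}

\begin{rem}[Nearness problems]\label{rem.nearness}
Let $Q\in\KK[\la]_d^{m\times n}$. Since $\cT_a$ is closed and contains zero, it has an element nearest to $Q$, and this element has norm at most $2\|Q\|$. By Theorem \ref{thm.parameters}-(ii), the unconstrained problem
\[
\min_{\theta\in\Theta_a}\|Q-\Phi_a(\theta)\|
\]
has a solution with $\|\Xi\|\leq1$ and $\|Y\|,\|X\|\leq C(2\|Q\|)^{1/2}$. The smallest of these $rd+1$ minima is the distance from $Q$ to $\KK[\la]^{m\times n}_{d,r}$. By Theorem \ref{thm.parameters}-(iii), a local minimizer $\theta$ with $\Phi_a(\theta)\in\cE$ gives a local minimizer of the distance on the whole of $\KK[\la]^{m\times n}_{d,r}$.

The situation is different for $\cC_a$. If $\beta\neq\mu$ and $Q=P_\mu$, the infimum of $\|Q-LR\|$ over $\cL(\beta)\times\cR(\beta)$ is zero and is not attained. Consequently, every minimizing sequence of factors is unbounded.
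\end{rem}

\subsection{Openness of the sets of generic factorizations}

By Theorems \ref{thm.generic} and \ref{thm.components}, the unions over $a$ of the sets $\mathcal{MH}_a$, $\cM_a$, $\cB_a$ and $\cC_a$ are four dense subsets of $\CC[\la]^{m\times n}_{d,r}$. We finish by addressing the openness question of \cite[Section 5]{DDVD} for these sets.

\begin{theo}\label{thm.open}
Let $\KK=\CC$.
\begin{itemize}
\item[\rm (i)] $\cM_a$ and $\mathcal{MH}_a$ are open in $\CC[\la]^{m\times n}_{d,r}$ for every $a$. Hence $\bigcup_a\cM_a$ and $\bigcup_a\mathcal{MH}_a$ are open and dense in $\CC[\la]^{m\times n}_{d,r}$.
\item[\rm (ii)] If $d\geq2$ and $r\geq2$, then neither $\bigcup_a\cB_a$ nor $\bigcup_a\cC_a$ is open in $\CC[\la]^{m\times n}_{d,r}$.
\end{itemize}
\end{theo}

\begin{proof}
Item (i). By Theorem \ref{thm.ddvd}-(ii) and Lemma \ref{lem.unique}-(i), $\cM_a=\cE\cap\cC(\beta)=\cE\setminus\mathcal{F}$. Here $\mathcal{F}$ is the union of the sets $\cC(\sigma)$ over all $\sigma\in\Delta_0\cup\cdots\cup\Delta_{rd}$ other than the list $\beta\in\Delta_a$. If $\sigma\neq\beta$ and $\tau\succeq\sigma$, then $\tau\neq\beta$. So $\mathcal{F}$ is closed by Theorem \ref{thm.closure}. Since $\cE$ is open, $\cM_a$ is open. Then $\mathcal{MH}_a=\cM_a\cap\orb(K_a)$ is open by Theorem \ref{thm.generic}.

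Item (ii). Take $L$ with all its columns equal to $\la^de_1$, and take a constant $R$ whose rows are nonzero and add up to zero. This shows that $0\in\cB_0\subseteq\cC_0$. Both unions are invariant under multiplication by nonzero scalars, so either of them, if open, would be the whole of $\CC[\la]^{m\times n}_{d,r}$. But by Lemma \ref{lem.unique}-(i), neither contains $P_\rho$ for $\rho=(d,0,\ldots,0)$.
\end{proof}

\section{Conclusions}\label{sec.conclusions}

For $d\geq1$ and $0<r<\min\{m,n\}$, we have described $\FF[\la]^{m\times n}_{d,r}$, over any field, as the union of the images of $rd+1$ explicit polynomial maps in factorized form. Over $\RR$ and $\CC$, this number of maps is optimal, the images are the closures of the generic factorizations of \cite{DDVD}, and the parameters can be chosen bounded. Over these fields the maps are also open at the matrices of rank $r$ without eigenvalues. In this way, the exact description previously available for pencils extends to every degree, at the cost of at most $(d-1)r^2/4$ parameters.

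Several questions remain. The constant in Theorem \ref{thm.parameters}-(ii) comes from a compactness argument, and it would be useful to know how it grows with $d$ and $r$. Since $\Phi_a$ is linear in $Y$ and in $X$, alternating methods such as the one in \cite{DDDG} can be formulated for twisted factorizations, but we have not studied their convergence. Finally, it would be interesting to find analogues of Theorem \ref{thm.skew} for symmetric and Hermitian polynomial matrices.

\end{document}
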